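# Differentially Private Queries on a Database Snapshot: A Cubic Law for Memory and Time under Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced measurement server answers queries from a fixed snapshot of $n$ tuples. If it forgets every query, differential privacy in general limits it to about $n^2$ answers. Private multiplicative weights lifts this limit, but its memory and time per query are linear in the size $N$ of the data universe.**

**We determine the cost of exceeding the limit for arbitrary counting queries at constant accuracy. Suppose that the queries are chosen in at most $r\le\epsilon n$ rounds of adaptivity, that $\delta$ is at most a small multiple of $1/n$, and that $\epsilon n$ is at least polylogarithmic. Then the optimal number of bits retained per query, the optimal writable memory and the optimal time per query all equal $1+rN/(\epsilon n)^3$, up to factors polylogarithmic in $N$, $1/\delta$ and the number of queries. The read-only snapshot is not charged. The lower bound is unconditional, and the matching server is private against fully adaptive adversaries.**

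**In particular, for a stream fixed in advance, polylogarithmic memory and time suffice up to $N\approx(\epsilon n)^3$, whereas stateless servers fail beyond $N\approx(\epsilon n)^2$.**

***Index Terms*—Differential Privacy; Counting Queries; Memory Lower Bounds; Network Neutrality**

## I. Introduction

Crowdsourced detection of net neutrality violations lets users compare their measurements with those of other users. In the system of Abba Legnazzi, Rottondi and Verticale [1], a server takes a snapshot of the collected tuples and answers binary compliance queries from it. The privacy cost of repeated queries is accounted for by composition, so their number has to be limited. A public service cannot easily accept such a limit.

If the comparison clusters are fixed in advance, the server can avoid the limit by publishing one private statistic per cluster. Fixed clusters, however, can miss relevant confounders. We therefore let each user specify a comparison of their own, as a predicate on tuples. It is known that a server can then exceed about $n^2$ queries only by keeping state [2].

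In this application the state is itself a liability, because a query describes the traffic of the person who submits it. This raises the question of how much the server must remember about its queries in order to protect its database.

This paper answers the question for query streams with limited adaptivity. Up to polylogarithmic factors, and under the parameter conditions of Section IV, it provides the following contributions:

1. A private server that accurately answers queries chosen in $r$ rounds of adaptivity, with writable memory and time per query $1+rN/(\epsilon n)^3$.
2. A matching lower bound for every $r\le\epsilon n$ at constant accuracy, once the number of queries exceeds a constant times $(\epsilon n)^2$. It holds even for servers with unlimited computation and an unlimited secret snapshot.

The exponent has a simple explanation. About $\epsilon n$ distinct tuples of the database can be too rare to show up in a private histogram. Locating one of them by watching the queries takes about $N/(\epsilon n)$ observations, and privacy allows these to be spread over about $(\epsilon n)^2$ queries. Each round of adaptivity forces a new search. The main work is to turn this picture into an algorithm for arbitrary streams, and to prove that no server does better.

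Section II discusses earlier work. Section III defines the model and the server. Section IV states the theorems, Section V illustrates them, and Section VI concludes. The proofs are in the Appendices.

## II. Related Work

Dwork, Naor and Vadhan [2] prove that stateless private mechanisms can answer only about $n^2$ arbitrary counting queries. This is the closest earlier result. Cohen et al. [3] use a lower bound for a related class of prefix-forgetting mechanisms. Unlike these works, we quantify the state that is needed.

The median mechanism [4] and private multiplicative weights [5] answer exponentially many queries, at a worst-case cost at least linear in $N$. Faster variants require smooth databases [5] or sparse queries [6]. A noisy histogram handles a fixed stream when $N$ is below about $(\epsilon n)^2$. We restrict neither the database nor the predicates, only the adaptivity. The distinction between fixed and adaptive streams is studied in [7].

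Ullman [8] shows that, if one-way functions exist, no general mechanism answers $n^{2+o(1)}$ queries in time polynomial in $n$ and $\log N$. Our time bound treats queries as black boxes. In exchange, it is unconditional and tight.

Dinur et al. [9] and Epasto, Lyu and Manurangsi [10] prove space lower bounds for private algorithms that must compress or stream their data. The latter also combine fingerprinting with a communication argument. In our model the data are stored for free, and only information about the queries is charged. Our attack uses the score and the accusation rule of fingerprinting codes [11], [12], and its analysis adapts Shamir's hide-and-seek problem [13].

Learning from experts with little memory is studied in [14]–[16]. Our tracker takes from [15], [16] the use of sampled pools and epochs, and the analysis of epochs in which a good expert would never be evicted. Those algorithms receive feedback at every step, which privacy forbids here. We obtain rare feedback by stacking weak trackers, in the spirit of boosting by filtering [17] and online gradient boosting [18]. Charging privacy only for rare outcomes is the target-charging technique of Cohen and Lyu [19]. We include a short proof of the version that we need.

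## III. System Model

### A. Basic Mechanism

A database $X=(x_1,\dots,x_n)$ consists of tuples from a public universe $\mathcal U$ of size $N$. A *counting query* is a predicate $q:\mathcal U\to\{0,1\}$, with value $q(X)=\frac1n\sum_i q(x_i)$. For example, $q$ may select the tuples of other ISPs that have comparable confounders and a higher throughput than the user's. The associated *compliance query* must be answered True if $q(X)\ge2/3$ and False if $q(X)\le1/3$. In between, either answer is correct.

The server receives up to $Q$ queries and answers each before seeing the next. An *$r$-round analyst* chooses its queries in at most $r$ batches. Each batch is chosen in full, with knowledge of $X$ and of all earlier answers, and is then submitted one query at a time. The server is not told where batches begin. The case $r=1$ is a stream fixed in advance.

The server has free access to a read-only snapshot, computed from $X$ and random coins before the first query. We consider three costs.

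- **Retention.** After each query the server appends $b$ bits to a log. Apart from the log, it may consult earlier queries only through their values on the tuples of $X$, which are free. We call the server *stateless* if $b=0$.
- **Memory.** The server carries only $b$ writable bits from one query to the next.
- **Probes.** The server evaluates each query on at most $b$ tuples, and only while answering it.

A server with memory $b$, or with $b$ probes, has retention at most $b$: it can log its memory contents or its probe results. A lower bound on retention therefore applies to all three costs. *Time* counts probes, table lookups, real arithmetic operations (including exponentials and logarithms) and random draws, each at unit cost.

### B. Database Construction and Sanitization

Let $\alpha$ be the target error, $\beta$ the failure probability, and $S$ a pool size to be chosen later. Table I defines the other parameters.

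**TABLE I. Parameters of the Server**

| Block | Parameters |
|---|---|
| Snapshot | $\tau=\frac4\epsilon\ln\frac{4N}\beta$, $\ \Lambda=1+\frac{2\tau N}n$ |
| Tracker | $\gamma=\frac\alpha{24}$, $\ \omega=\frac{\gamma^3}{1152}$, $\ C=\lceil\frac8\gamma\rceil$, $\ B=\lceil\frac{2\ln(S+1)}{(\omega\gamma)^2}\rceil$, $\ E_0=\frac8\gamma(1+\frac\Lambda S)$, $\ M=2(E_0+1)B$ |
| Step size | $L=\ln\frac{16Q}\beta$, $\ \kappa=\frac{4L}\alpha$, $\ \eta$ is the power of $\frac12$ with $\mu:=\kappa\eta\in(\frac{\omega\gamma}{32},\frac{\omega\gamma}{16}]$ |
| Tests | $K=\lceil\frac{4\kappa}{\mu\omega\gamma}\rceil$, $\ \theta_j=2L+\kappa(1-\frac jK)$, $\ k=\lceil\max\{(2K+3)\kappa,\,L/\gamma^2\}\rceil$ |
| Phases | $H=\lceil\frac{4K(M+2)}{\omega\gamma}\rceil$, $\ J=\lceil4r+8L\rceil$ |

*Snapshot.* Add independent Laplace noise of scale $4/\epsilon$ to the number of copies in $X$ of each $u\in\mathcal U$, obtaining $\tilde c(u)$. Let $\nu$ be the distribution proportional to $\max\{\tilde c(u),0\}+\tau$. The snapshot consists of $X$ and a table for sampling from $\nu$. It is built in time $O(n+N)$.

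*Tracker.* A tracker holds a *pool* of $S$ independent samples from $\nu$. On request it draws an action, which is a pool member or the abstention $\bot$. It advances by one step only when it is fed a gain function $g:\mathcal U\to[-1,1]$, extended by $g(\bot)=0$.

Steps are grouped into *epochs* of length $B$. Within each epoch, actions are drawn by a fresh run of exponential weights over the $S+1$ actions. A tuple *scores* in an epoch if its total gain in that epoch is at least $\gamma B/4$. The epoch is a *success* if some pool member scores.

A new pool has credit 1. At the end of each epoch the credit decreases by 1, and it increases by $C$ if the epoch was a success. If the resulting credit is 0, a new pool is drawn.

*Query response.* The server runs $K$ trackers, numbered $0,\dots,K-1$. It processes a query $q$ as follows.

1. Draw $k$ rows of $X$ uniformly with replacement, and let $\hat y$ be the mean of $q$ on them.
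2. Set $f_0=1/2$. For $j=0,\dots,K-1$, obtain an action from tracker $j$. Put $d_j=q(u)-f_j$ if the action is a tuple $u$, and $d_j=0$ if it is $\bot$. Set $f_{j+1}=f_j+\eta d_j$.
3. For $j=0,\dots,K$, put $e_j=\hat y-f_j$. Independently draw $s_j\in\{+1,-1,0\}$ with probabilities proportional to
$$\exp(\kappa e_j-\theta_j),\qquad \exp(-\kappa e_j-\theta_j),\qquad 1. \tag{1}$$
4. For each $j<K$ with $s_j\ne0$, feed tracker $j$ the gain $g(u)=s_j(q(u)-f_j)$.
5. If $s_K=0$, answer $f_K$. Otherwise answer $\hat y$ plus Laplace noise of scale $1/\kappa$.

All $f_j$ lie in $[0,1]$. A query is *loud* if some $s_j$ is nonzero. After $H$ loud queries a *phase* ends, and all trackers restart with fresh coins. After $J$ phases the server stops consulting $X$ and always answers $1/2$.

### C. Privacy Definition

Two databases are adjacent if they differ in one row. The server is $(\epsilon,\delta)$-differentially private [20] if
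$$\Pr[\mathrm{View}(X)\in\mathcal E]\le e^\epsilon\Pr[\mathrm{View}(X')\in\mathcal E]+\delta$$
for all adjacent $X,X'$, every event $\mathcal E$ and every fully adaptive adversary. The view consists of the adversary's coins and the answers. The bound $r$ concerns accuracy only.

## IV. Privacy Evaluation

### A. Achievable Cost

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1]$, let $\alpha,\beta,\delta\in(0,1/2]$, and put*
$$\Gamma=\Big(\frac1\alpha\ln\frac{NQ}{\beta\delta}\Big)^{C_0}.$$
*If $\epsilon n\ge\Gamma\sqrt r$, then for a suitable $S$ the server of Section III-B satisfies the following.*

1. *It is $(\epsilon,\delta)$-differentially private.*
2. *For every database and every $r$-round analyst, with probability at least $1-\beta$ all answers are within $\alpha$ of the true values.*
3. *Its memory, and its probes and time per query, are at most*
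$$\Gamma\Big(1+\frac{rN}{(\epsilon n)^3}\Big).$$

The proof is in Appendix A. Compliance queries are answered by taking $\alpha=1/10$ and comparing the answer with $1/2$.

### B. Necessary Cost

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\epsilon\in(0,1]$, $\epsilon n\ge C_1$, $\delta\le c_1/n$, $1\le r\le\epsilon n$ and $Q\ge C_1(\epsilon n)^2$. Consider an $(\epsilon,\delta)$-differentially private server for $Q$ compliance queries. Suppose that, for every database and every $r$-round analyst, each answer is wrong with probability at most $1/10$. Then its retention $b$ satisfies*
$$b+1\ \ge\ c_1\frac{rN}{(\epsilon n)^3}.$$
*If the server is stateless, then $N\le C_1(\epsilon n)^2$.*

The proof is in Appendix B. The last assertion is a form of the result of [2], included for comparison. The theorem also applies to any restricted family of predicates that shatters $N$ tuples, since the attack can be run on those tuples.

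**Corollary 3.** *Take $\alpha=\beta=1/10$ and $\delta>0$. Under the parameter conditions of Theorem 2, if $\epsilon n\ge\Gamma^2$, then each of the optimal retention, memory, probes and time for compliance queries, increased by one, is within a factor $O(\Gamma)$ of $1+rN/(\epsilon n)^3$.*

Indeed, $r\le\epsilon n$ and $\epsilon n\ge\Gamma^2$ imply $\epsilon n\ge\Gamma\sqrt r$, so both theorems apply.

## V. Quantitative Assessment

Table II evaluates the bounds for $\epsilon=1$, $\delta=n^{-2}$, $Q=n^{10}$ and large $n$. The last three columns are optimal by Corollary 3.

**TABLE II. Memory and Time per Query, up to Factors Polylogarithmic in $n$**

| $N$ | Stateless | Multiplicative weights [5] | $r=1$ | $r=\sqrt n$ | $r=n$ |
|---|---|---|---|---|---|
| $n^{5/2}$ | impossible | $n^{5/2}$ | $1$ | $1$ | $n^{1/2}$ |
| $n^3$ | impossible | $n^3$ | $1$ | $n^{1/2}$ | $n$ |
| $n^4$ | impossible | $n^4$ | $n$ | $n^{3/2}$ | $n^2$ |

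The first few bits of state are very valuable. On a fixed stream, polylogarithmic memory raises the largest manageable universe from about $n^2$ to about $n^3$. Beyond that point, each round of adaptivity up to the $n$-th adds about $N/n^3$ to the cost.

These statements are asymptotic. The constants and the exponent $C_0$ are large, and we do not claim that the parameters of Table I are practical.

## VI. Conclusion

We determined how much a private server must read and remember of its queries in order to pass the composition limit. At constant accuracy and with $r\le\epsilon n$ rounds of adaptivity, the answer is $1+rN/(\epsilon n)^3$ up to polylogarithmic factors, in the parameter range of Corollary 3.

We make no claim of tightness for $r>\epsilon n$ or in the dependence on $\alpha$. Small retention limits what the server holds about its users' queries, but it does not by itself make those queries differentially private.

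## Appendix A: Proof of Theorem 1

We show that a tracker gains whenever the database does, that this makes loud queries rare, and that only loud queries consume privacy.

Let $\rho$ be the empirical distribution of $X$. With probability at least $1-\beta/4$, every noise term of the snapshot is at most $\tau$ in absolute value. In that case the unnormalized weight of each tuple is at least its number of copies, and the total weight is at most $n+2\tau N$. Hence
$$\rho(u)\le\Lambda\nu(u)\quad\text{for all }u\in\mathcal U. \tag{2}$$

### 1) The tracker

**Lemma 4.** *Assume (2). Feed a fresh tracker a fixed sequence $g_1,\dots,g_T$, drawing one action before each step, and let $G=\sum_t\mathbb E_{u\sim\rho}\,g_t(u)$. The expected total gain of the actions is at least $\omega(G-2\gamma T)-M$.*

*Proof.* Let $E=\lfloor T/B\rfloor$ be the number of complete epochs, and let $h$ be the number of successes among them. With gains in $[-1,1]$, suitably tuned exponential weights has expected regret at most $\sqrt{2B\ln(S+1)}\le\omega\gamma B$ over $B$ steps [21, Theorem 2.2]. Since $\bot$ has gain 0 and the incomplete epoch loses at most $B$,
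$$\mathbb E[\text{gain}]\ge\frac{\gamma B}4\,\mathbb E h-\omega\gamma T-B. \tag{3}$$

If $G<\gamma T$, the lemma follows from (3). If $E\le E_0$, then $T\le M/2$ and the gain is at least $-T\ge T-M$, which also suffices. Assume therefore that $G\ge\gamma T$ and $E>E_0$.

Let $h(u)$ be the number of complete epochs in which $u$ scores. Over the complete epochs, the gain of $u$ is at most $Bh(u)+\gamma EB/4$. Its average under $\rho$ is at least $\gamma T-B\ge3\gamma EB/4$. Therefore $\mathbb E_{u\sim\rho}\,h(u)\ge\gamma E/2$.

Call epoch $i$ *safe* for $u$ if, for every $i'\in[i,E]$, the tuple $u$ scores in at least $(i'-i+1)/C$ of the epochs $i,\dots,i'$. In particular, $u$ scores in each of its safe epochs.

Take the first unsafe epoch together with an interval witnessing that it is unsafe, and repeat after the end of that interval. This covers all unsafe epochs by disjoint intervals, which together contain at most $E/C\le\gamma E/8$ scoring epochs. So $u$ has at least $h(u)-\gamma E/8$ safe epochs. Delete the last $\lfloor\gamma E/8\rfloor$ of them, or all of them if there are fewer, and call the remaining set $I_u$. Then
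$$\mathbb E_{u\sim\rho}|I_u|\ge\gamma E/4. \tag{4}$$

The sets $A_i=\{u:i\in I_u\}$ are determined by the fixed sequence. Call epoch $i$ *fresh* if it begins with a new pool, and say that a *capture* occurs if that pool meets $A_i$. After a capture the credit never reaches 0, by the definition of a safe epoch. Hence a capture implies $h>\gamma E/8$.

A pool with $h'$ successes lasts at most $1+Ch'$ epochs, so at most $Ch$ epochs are not fresh. On the event $h<\gamma E/(8C)$ there is therefore no capture, and (2) and (4) give
$$\sum_{i\text{ fresh}}\nu(A_i)\ge\frac1\Lambda\Big(\frac{\gamma E}4-\frac{\gamma E}8\Big)\ge\frac1S.$$

Since $(1-x)^Se^{Sx}\le1$ for $x\in[0,1]$, the process
$$\mathbf 1\{\text{no capture so far}\}\cdot\exp\Big(S\sum_{i\text{ fresh so far}}\nu(A_i)\Big)$$
is a supermartingale starting at 1. The event $h<\gamma E/(8C)$ thus has probability at most $1/e$, and
$$\mathbb Eh\ge\frac{\gamma E}{16C}\ge\frac{\gamma^2E}{144}.$$
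By (3), the expected gain is at least $2\omega EB-\omega\gamma T-B\ge\omega T-2B$. This suffices, because $G\le T$ and $M\ge2B$. ∎

### 2) The number of loud queries

For each query, Hoeffding's inequality gives
$$\Pr[|\hat y-q(X)|>\gamma]\le2e^{-L}. \tag{5}$$
Note also that $Qe^{-L}=\beta/16\le1/32$.

**Lemma 5.** *Assume (2). Run steps 1–5 with fresh trackers, without restarts, on a fixed sequence of at most $Q$ queries. The expected number of loud queries is at most $H/2$.*

*Proof.* Unlabelled sums range over the queries. Let $p_j^+,p_j^-$ be the probabilities of $s_j=+1,-1$ in (1), and let $p_j=p_j^++p_j^-$. Let $T_j=\sum|s_j|$, so that $\mathbb ET_j=\mathbb E\sum p_j$.

*The database gains.* For $j<K$, the total gain of $\rho$ in the sequence fed to tracker $j$ is
$$G_j=\sum s_je_j+\sum s_j\,(q(X)-\hat y).$$
From (1),
$$(p_j^+-p_j^-)\,e_j=p_j\,|e_j|\tanh(\kappa|e_j|)\ge0.$$
If $|e_j|\ge\alpha/4$, then $\kappa|e_j|\ge1$, and this quantity is at least $\frac34\cdot\frac\alpha4p_j\ge4\gamma p_j$. If $|e_j|<\alpha/4$, then $p_j\le2e^{L-\theta_j}\le2e^{-L}$.

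So the first sum in $G_j$ has expectation at least $4\gamma(\mathbb ET_j-2Qe^{-L})$. By (5), the second has expectation at least $-\gamma\mathbb ET_j-2Qe^{-L}$. Hence $\mathbb EG_j\ge3\gamma\mathbb ET_j-1$.

*The tracker gains.* Generate each $s_j$ from its own uniform random variable. The times at which tracker $j$ is fed, and the gains that it receives, are determined by the queries, the samples of step 1, those uniform variables and the coins of trackers $0,\dots,j-1$. They do not depend on the coins of tracker $j$. We may therefore condition on them and apply Lemma 4:
$$\mathbb E\sum(p_j^+-p_j^-)d_j=\mathbb E\sum s_jd_j\ge\omega\gamma\,\mathbb ET_j-M-1. \tag{6}$$
The equality holds because $s_j$ is drawn according to (1) after $d_j$ is fixed.

*The gain pays for lowering the threshold.* Define
$$\Psi_j=\sum\ln\big(1+\exp(\kappa e_j-\theta_j)+\exp(-\kappa e_j-\theta_j)\big).$$
Let $\zeta=\kappa/K\le\mu\omega\gamma/4$. From $j$ to $j+1$, the two exponents change by $\Delta^\pm=\mp\mu d_j+\zeta$, where $|\Delta^\pm|\le2\mu\le1$. The corresponding term of the potential changes by
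$$\ln\Big(1+p_j^+(e^{\Delta^+}-1)+p_j^-(e^{\Delta^-}-1)\Big)\le-\mu(p_j^+-p_j^-)d_j+(\zeta+4\mu^2)p_j.$$
Here we used $\ln(1+x)\le x$, and $e^x-1\le x+x^2$ for $|x|\le1$. Since $\zeta+4\mu^2\le\mu\omega\gamma/2$, inequality (6) gives
$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j-\frac{\mu\omega\gamma}2\mathbb ET_j+\mu(M+1).$$

We have $\Psi_0\le2Qe^{-2L}\le1$. We also have $\mathbb ET_K\le\mathbb E\Psi_K$, because $w/(1+w)\le\ln(1+w)$. Summing over $j$ and using $K\mu\ge1$,
$$\frac{\mu\omega\gamma}2\sum_{j=0}^K\mathbb ET_j\le1+K\mu(M+1)\le K\mu(M+2).$$
The number of loud queries is at most $\sum_{j=0}^KT_j$, so its expectation is at most $2K(M+2)/(\omega\gamma)\le H/2$. ∎

### 3) Accuracy

Before the server stops, an answer can err by more than $\alpha$ in only three ways. The following bounds hold conditionally on any history.

- The sample has $|\hat y-q(X)|>\alpha/4$. By (5), this has probability at most $2e^{-L}$.
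- We have $|e_K|>3\alpha/4$ and yet $s_K=0$. This has probability at most $e^{\theta_K-3L}=e^{-L}$.
- The Laplace noise exceeds $3\alpha/4$ in absolute value. This has probability $e^{-3L}$.

Over all queries, these events have total probability at most $\beta/4$.

It remains to bound the probability of stopping, given (2). Call a phase *short* if it ends within the batch containing its first query. When that query is submitted, the rest of the batch is already fixed and the trackers have fresh coins. By Lemma 5 and Markov's inequality, each phase is short with conditional probability at most $1/2$.

A completed phase that is not short contains a batch boundary, so there are at most $r-1$ such phases. If $J\ge4r$ phases are completed, at least $3J/4$ of them are therefore short. By the Azuma–Hoeffding inequality, this has probability at most $e^{-J/8}\le e^{-L}\le\beta/16$.

Adding the probability that (2) fails gives a total below $\beta$. This proves assertion 2.

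### 4) Privacy

**Lemma 6** (cf. [19])**.** *Consider an adaptive sequence of steps, each of which is $(\epsilon_1,0)$-differentially private given the past. Suppose that each step has a designated null outcome of positive probability, and that the sequence stops after $W\ge1$ non-null outcomes. If*
$$\epsilon_1\le\frac{\epsilon}{40\ln(1/\delta)\sqrt W},$$
*then the sequence of outcomes is $(\epsilon/2,\delta)$-differentially private.*

*Proof.* Put $\epsilon_0=2\epsilon_1$, $\lambda=4\ln(1/\delta)/\epsilon\ge1$ and $c=5\lambda^2\epsilon_0^2$. The hypothesis gives $\lambda\epsilon_0\le1/5$, $c\le\lambda\epsilon_0$ and $cW\le\lambda\epsilon/4$.

Let $P,P'$ be the conditional laws of one outcome $o$ under adjacent databases, and let $\chi$ indicate that $o$ is not null. Define
$$\varphi(o)=\ln\frac{dP'}{dP}(o)-\ln\frac{P'(\text{null})}{P(\text{null})}.$$
Then $|\varphi|\le\epsilon_0$, $\varphi(\text{null})=0$ and $\mathbb E_Pe^\varphi=P(\text{null})/P'(\text{null})$. Consequently,
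$$\mathbb E_P\Big[\Big(\frac{dP}{dP'}\Big)^\lambda e^{-c\chi}\Big]=(\mathbb E_Pe^\varphi)^\lambda\,\mathbb E_Pe^{-\lambda\varphi-c\chi}\le\exp\mathbb E_P\Big[\chi\big(\lambda(e^\varphi-1)+e^{-\lambda\varphi-c}-1\big)\Big].$$
By $e^x-1\le x+x^2$, the factor multiplying $\chi$ is at most $\lambda\epsilon_0^2-c+4\lambda^2\epsilon_0^2\le0$. So the left side is at most 1.

Iterating over the steps, the total log-likelihood ratio $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{cW}$. Hence $\Pr[\mathcal L>\epsilon/2]\le e^{-\lambda\epsilon/4}=\delta$, which implies the claim. ∎

To apply the lemma, give the adversary $\nu$ and all the coins of the trackers. After each query, also reveal the outcome consisting of $s_0,\dots,s_K$ and, if $s_K\ne0$, the noisy answer. The null outcome is $s_0=\dots=s_K=0$. The revealed information and the queries determine all trackers, all $f_j$ and all answers.

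As a function of $\hat y$, the logarithm of each probability in (1) is $2\kappa$-Lipschitz, and the logarithm of the Laplace density is $\kappa$-Lipschitz. Changing one of the $k$ sampled rows therefore changes the density of any outcome by a factor of at most $e^a$, where $a=(2K+3)\kappa/k\le1$.

Drawing one of the rows from an adjacent database changes the law of its $q$-value by at most $1/n$ in total variation. This changes the density of the outcome by a factor of at most $1+(e^a-1)/n\le e^{2a/n}$. Switching the $k$ rows one at a time shows that each step is $(\epsilon_1,0)$-private with
$$\epsilon_1=2(2K+3)\kappa/n.$$

There are at most $JH$ non-null outcomes, and $\nu$ is $(\epsilon/2,0)$-private. By Lemma 6, assertion 1 holds whenever
$$(\epsilon n)^2\ge6400\,(2K+3)^2\kappa^2\ln^2(1/\delta)\,JH. \tag{7}$$

### 5) Choice of the pool size

By Table I, there is $\Gamma_0=(\alpha^{-1}\ln(NQ/(\beta\delta)))^{O(1)}$ such that, for every $S\le N$, the right side of (7) is at most
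$$\Gamma_0\,r\Big(1+\frac N{\epsilon nS}\Big).$$
Take $S=\lceil2\Gamma_0rN/(\epsilon n)^3\rceil$. For large $C_0$, the hypothesis of the theorem gives $(\epsilon n)^2\ge2\Gamma_0r$. It follows that $S\le N$ and that (7) holds.

Each tracker stores $S$ tuples, their gains in the current epoch, its position in the epoch, and a credit of at most $1+CQ$. The stored gains are multiples of $\eta^K/2$ of absolute value at most $B$, so each takes $O(K\log(1/\eta)+\log B)$ bits. The server also counts phases and loud queries.

A query takes at most $k+KS$ probes, and $O(k+KS\log(2N))$ time including the drawing of new pools. All costs are thus at most $S\,(\alpha^{-1}\ln(NQ/(\beta\delta)))^{O(1)}$. This proves assertion 3. ∎

## Appendix B: Proof of Theorem 2

Notation is local to this appendix. Write query values and answers as $\pm1$. The answer $a_t$ must then be $+1$ if $q_t(X)\ge1/3$ and $-1$ if $q_t(X)\le-1/3$.

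Let $m=\lceil\epsilon n\rceil$. We may assume $m\ge7200$. We may also assume $N\ge2m$, since otherwise both claims are trivial. Put
$$D=N-m,\qquad\ell=\lceil2\cdot10^8m^2/r\rceil,\qquad T=r\ell,\qquad A=10^4\sqrt T.$$
Then $2\cdot10^8m^2\le T\le3\cdot10^8m^2\le Q$ for large $C_1$.

### 1) The attack

Fix a tuple $u_0$, and choose distinct $u_1,\dots,u_m$ uniformly from $\mathcal U\setminus\{u_0\}$. The database $X$ contains $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ copies of each of $u_1,\dots,u_m$. Each thus has at most $2/\epsilon$ copies and occupies at most a fraction $2/m$ of the rows. Let $X^{(i)}$ be obtained by replacing all copies of $u_i$ with $u_0$.

The analyst knows $u_1,\dots,u_m$ and submits $r$ batches of $\ell$ queries. Initially every index $i\in\{1,\dots,m\}$ is *active*. For query $t$, it draws $p_t$ uniformly from $[-1/2,1/2]$. It then draws the values $q_t(u)$ independently, with mean $p_t$ if $u=u_i$ for an active $i$, and with mean 0 otherwise.

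While $i$ is active, its score $Z_i$, initially 0, receives the increment
$$a_t\,\psi_t(q_t(u_i)),\qquad\text{where }\psi_t(z)=\frac z{1+p_tz}\in[-2,2].$$
At the end of each batch, every active index with $|Z_i|>A$ is *retired* and its score is frozen. The final overshoot $O_i=\max\{|Z_i|-A,0\}$ lies in $[0,2\ell]$.

We write $\Pr,\mathbb E$ when this analyst interacts with the server on $X$, and $\Pr_i,\mathbb E_i$ when it interacts with the server on $X^{(i)}$. Both include the choice of $u_1,\dots,u_m$. By group privacy, every function $F$ of the analyst's view with values in $[0,F_{\max}]$ satisfies
$$\mathbb EF\le8\,\mathbb E_iF+\delta'F_{\max},\qquad\delta'=15\delta/\epsilon. \tag{8}$$
For small $c_1$ we have $\delta'\le1/(2000m)$.

### 2) A tuple outside the database has a small score

**Lemma 7.** *Let $\pi=6(b+1)T/D$. For every $i$,*
$$\Pr\nolimits_i[i\text{ is retired}]\le\pi+6\sqrt T/A,\qquad\mathbb E_iO_i\le6\sqrt T+2\ell\pi.$$

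*Proof.* Consider the variant of the attack that never retires $i$, and let $Z^*$ be the maximum absolute value of its running score. The two attacks agree until $i$ is retired. Under this coupling, retirement implies $Z^*>A$, and $O_i\le\min\{2\ell,Z^*\}$.

Condition on the server's coins, on all $p_t$, on the tuples $u_j$ with $j\ne i$, and on the coins that generate the query values at those tuples and at $u_0$. The database $X^{(i)}$ and its snapshot are now fixed. The query values on its tuples are functions of the earlier answers. The tuple $u_i$ is uniform on the set $\Omega$ of the remaining $D$ tuples.

Let $z_t$ be the restriction of $q_t$ to $\Omega$. Let $c_t$ consist of the answer $a_t$ and the $b$ logged bits. Then $c_t$ is a deterministic function of $z_t$ and $c_{<t}$.

Let $P_u$ be the law of this process when $u_i=u$. Under $P_u$ the vectors $z_t$ are independent, with independent uniform coordinates except that $z_t(u)$ has mean $p_t$. Let $P_\circ$ be the law of the same process when all $z_t$ are uniform. Define
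$$v_{t,u}=\mathbb E_\circ[z_t(u)\mid c_{\le t}],\qquad V_u=\sum_tv_{t,u}^2.$$

*Most coordinates are poorly observed.* A sign of mean $v$ has entropy at most $\ln2-v^2/2$. Under $P_\circ$, the coordinates of $z_t$ are independent and uniform given $c_{<t}$. Hence
$$\frac12\sum_{u\in\Omega}\mathbb E_\circ v_{t,u}^2\le\sum_{u\in\Omega}I(z_t(u);c_t\mid c_{<t})\le I(z_t;c_t\mid c_{<t})\le(b+1)\ln2. \tag{9}$$

*This remains true for the biased coordinate.* The likelihood ratio of $c_{\le t}$ under $P_u$ with respect to $P_\circ$ is the $P_\circ$-martingale
$$Y_t=\prod_{s\le t}(1+p_sv_{s,u}).$$
Let $\sigma$ be the first time that $Y_t>2$. Up to and including that time, the squared increments are $Y_{t-1}^2p_t^2v_{t,u}^2\le v_{t,u}^2$. Since $y\le2(y-1)^2$ for $y\ge2$,
$$P_u[\sigma\le T]=\mathbb E_\circ[Y_\sigma\mathbf 1\{\sigma\le T\}]\le2\,\mathbb E_\circ(Y_{\sigma\wedge T}-1)^2\le2\,\mathbb E_\circ V_u.$$
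On the event $\sigma>T$ we have $Y_T\le2$. Therefore
$$P_u[V_u>1]\le2\,\mathbb E_\circ V_u+2P_\circ[V_u>1]\le4\,\mathbb E_\circ V_u.$$
Together with (9), this gives
$$\frac1D\sum_{u\in\Omega}P_u[V_u>1]\le\pi. \tag{10}$$

*A poorly observed coordinate has a small score.* Fixing the whole transcript $c=(c_1,\dots,c_T)$ fixes the answers and imposes one separate constraint on each $z_t$. So the $z_t$ remain independent under $P_u$ given $c$, and
$$\mathbb E_{P_u}[\psi_t(z_t(u))\mid c]=\frac{v_{t,u}}{1+p_tv_{t,u}}.$$
If $V_u\le1$, the absolute values of these means sum to at most $2\sqrt T$, by Cauchy–Schwarz. The centered score increments are conditionally independent, each of variance at most 4. By Doob's inequality, their largest partial sum in absolute value has expectation at most $4\sqrt T$. Thus
$$\mathbb E_{P_u}[Z^*\mathbf 1\{V_u\le1\}]\le6\sqrt T. \tag{11}$$

Average (10) and (11) over $u$ and over the conditioning. Markov's inequality gives the first claim, and $O_i\le\min\{2\ell,Z^*\}$ gives the second. ∎

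### 3) Correct answers force a large total score

Suppose, for a contradiction, that $\pi\le r/(2000m)$. Since $r\le m$, Lemma 7 and (8) give
$$\Pr[i\text{ is retired}]\le8\pi+48\cdot10^{-4}+\delta'\le0.01 \tag{12}$$
and
$$\mathbb EZ_i\le A+\mathbb EO_i\le A+48\sqrt T+16\ell\pi+2\ell\delta'\le10048\sqrt T+0.009\,\frac Tm. \tag{13}$$

Now consider the interaction on $X$. Let $g_t(p)$ be the expectation of $a_t$ when $p_t=p$, given $X$, the server's coins and the interaction before query $t$. A sign of mean $p$ takes the value $z$ with probability $(1+pz)/2$, whose logarithmic derivative in $p$ is $z/(1+pz)$. Hence $g_t'(p)$ is the conditional expected increment of $\sum_iZ_i$. Integrating over $p$,
$$\sum_i\mathbb EZ_i=\sum_t\mathbb E\big[g_t(1/2)-g_t(-1/2)\big]. \tag{14}$$

To evaluate $\mathbb Eg_t(1/2)$, consider the analyst that follows the attack but sets $p_t=1/2$. It is also an $r$-round analyst, and the interaction before query $t$ has the same law.

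By (12) and Markov's inequality, the tuples retired before query $t$ occupy more than $1/6$ of the rows with probability at most $0.06$. When they do not, $q_t(X)$ has conditional mean at least $5/12$ and variance at most $2/m$. By Chebyshev's inequality, it then falls below $1/3$ with probability at most $288/m\le0.04$.

The server errs with probability at most $0.1$. Hence $a_t=+1$ with probability at least $0.8$, and $\mathbb Eg_t(1/2)\ge0.6$. Symmetrically, $\mathbb Eg_t(-1/2)\le-0.6$. By (14),
$$\sum_i\mathbb EZ_i\ge T. \tag{15}$$

Combining (13) and (15) gives $0.991\sqrt T\le10048\,m$. This contradicts $\sqrt T>14000\,m$. Therefore $\pi>r/(2000m)$, that is,
$$b+1>\frac{rD}{12000\,mT}.$$
Since $D\ge N/2$, $T\le3\cdot10^8m^2$ and $m\le2\epsilon n$, the first assertion follows.

### 4) Stateless servers

Run the attack without retiring any index. The stream is then fixed in advance, and (15) still holds.

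On $X^{(i)}$, under the conditioning of Lemma 7, the answer $a_t$ depends on $z_t$ alone. The score increments are therefore independent under $P_u$, with variances at most 4 and means $\mathbb E_\circ[a_tz_t(u)]$. For each $t$, the squares of these means sum over $u$ to at most 1, by Bessel's inequality. Hence
$$\mathbb E_i|Z_i|\le2\sqrt T+T/\sqrt D.$$

Applying (8) to $|Z_i|\le2T$ and using (15),
$$T\le m\big(16\sqrt T+8T/\sqrt D+2T\delta'\big)\le0.003\,T+8mT/\sqrt D.$$
Thus $\sqrt D\le9m$, and $N\le82m^2\le C_1(\epsilon n)^2$. ∎
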